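\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\RT}{\mathrm{RT}}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}

\title{The gap between the Ratio-type and Delsarte bounds\\ for sum-rank-metric codes with equal matrix blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Delsarte and Ratio-type linear programming (LP) bounds coincide in the rank metric and for many parameters of the Hamming metric. We ask how far apart they are in between, for sum-rank-metric codes with $t$ blocks of size $n\times m$ over $\F_q$, where $m\ge n\ge2$.

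Fix $q,n,m$, let $t\to\infty$, and let the minimum distance $d$ be odd with $d^2/(4t)\to\lambda<\infty$. We prove that the Lov\'asz theta number is asymptotic to the Sphere-Packing bound, while the Ratio-type bound is larger by a factor $\exp(\kappa\lambda)$, with an explicit $\kappa>0$. Delsarte's bound is asymptotic to the Sphere-Packing bound when $\lambda$ is below an explicit threshold, and improves on it by at least a constant factor above the threshold. For odd $d=o(t)$, the two LP bounds are asymptotically equal if and only if $d=o(\sqrt t)$. For even $d$ of order $\sqrt t$, we improve the punctured Sphere-Packing bound by a factor greater than $q-1/4$. Finally, for $2\le t\le q-1$ and $d\le nt$, the two LP bounds are equal if and only if $d\le3$.
\end{abstract}

\section{Introduction}

A sum-rank-metric code is a set of $t$-tuples of matrices over $\F_q$, with distances measured by adding the ranks of the blockwise differences. One block gives the rank metric, and blocks with one row give the Hamming metric. The classical upper bounds on the size of a code, including the Sphere-Packing bound $\SP$, were carried over to this setting in~\cite{BGR}.

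Further bounds come from optimization. The Ratio-type bound $\RT$~\cite{ACF,Fiol,AKR} is a linear program that uses only the spectrum of the sum-rank-metric graph. Delsarte's bound $D$~\cite{Del,AGKP} uses a whole association scheme, and the Lov\'asz theta number $\vartheta$ lies between them. Abiad, Khramova, Polak and Zullo~\cite{AKPZ} added a three-point semidefinite bound $\SDP\le D$. They also showed that $D=\RT$ in the rank metric and for several families of Hamming parameters. This agreement at both ends raises a question: \emph{how much does the spectrum lose when there are several blocks, each with several rows?}

An answer requires the optimum of Delsarte's LP. Schmidt and Wei\ss~\cite{SW} determined it for most classical schemes. For binary Hamming codes, see Samorodnitsky~\cite{Sam} for lower bounds and Salmon~\cite{Sal} for the exponential rate. In the Hamming case, $\RT$ is equivalent to a moment problem for which Peled, Yadin and Yehudayoff~\cite{PYY} proved a lower bound matching $\SP$ up to factors of lower order in a wide range. These problems all concern polynomials in one variable, whereas Delsarte's LP for $n\times m$ blocks involves $n$ variables. For $n,t\ge2$ we know of no earlier determination of its optimum, apart from computations and cases where a code attains a bound.

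We consider $t$ blocks of size $n\times m$ with $m\ge n\ge2$. Let $k$ and $k_2$ be the numbers of $n\times m$ matrices of rank one and two, and put
\begin{equation}\label{eq:const}
\kappa=\frac{(q-1)^2(q+2)^2k_2}{4k^2},\qquad \lambda^*=\frac{k}{q^m+q^n-q-2}.
\end{equation}
In the first three items below, $q,n,m$ are fixed, $t\to\infty$, $3\le d=o(t)$ and $d^2/(4t)\to\lambda\in[0,\infty]$.
\begin{itemize}
\item For odd $d$ we have $\RT/\SP\to\exp(\kappa\lambda)$, whereas $\vartheta/\SP\to1$ for every finite $\lambda$ (Theorems~\ref{thm:RT} and~\ref{thm:main}).
\item For odd $d$, both $D/\SP$ and $\SDP/\SP$ tend to $1$ if $\lambda<\lambda^*$, and are eventually below a constant less than $1$ if $\lambda>\lambda^*$ (Theorems~\ref{thm:odd} and~\ref{thm:main}). Hence $\RT/D\to\exp(\kappa\lambda)$ below the threshold.
\item For even $d$ and $0<\lambda<\infty$, the theta number improves on the bound $(1+o(1))\SP/q^m$ given by puncturing, by a factor greater than $q-1/4$. The Ratio-type bound misses this gain (Theorem~\ref{thm:even}).
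\item For $2\le t\le q-1$ and $d\le nt$, we have $D=\RT$ exactly when $d\le3$ (Proposition~\ref{prop:few}).
\end{itemize}
For example, take binary $2\times2$ blocks. For odd $d$, Delsarte's bound starts to beat sphere packing by a constant factor at $d\sim3\sqrt t$. Before that point, $\RT/D\sim\exp(2d^2/(27t))$.

\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} puts the bounds in a common form. Section~\ref{sec:RT} evaluates the Ratio-type bound, and Section~\ref{sec:upper} proves the new upper bounds. Section~\ref{sec:lower} constructs asymptotically optimal solutions of the Lov\'asz and Delsarte programs. Section~\ref{sec:few} treats few blocks, and Section~\ref{sec:end} lists what remains open.

\section{Preliminaries and existing bounds}\label{sec:prelim}

\subsection{Sum-rank-metric spaces}

Let $\V=(\F_q^{n\times m})^t$ with $m\ge n\ge2$. For $v\in\V$, write $|v|=\sum_i\rk v_i$, and let $r(v)$ be the number of blocks of rank at least two. Let $S_w=\{v:|v|=w\}$ and $V_w=|S_0|+\dots+|S_w|$. We write $d=2e+1+\epsilon$ with $\epsilon\in\{0,1\}$, and $\SP=|\V|/V_e$.

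Let $k_j$ be the number of $n\times m$ matrices of rank $j$, so that $k=k_1=(q^m-1)[n]$, where $[j]=(q^j-1)/(q-1)$. In the bilinear forms graph, adjacent vertices have $a_1=q^m+q^n-q-2\ge4$ common neighbours. Let $j!\,\gamma_j$ be the number of shortest paths between two vertices at distance $j$. Then $\gamma_0=\gamma_1=1$ and $\gamma_2=q(q+1)/2$; see~\cite[Section 9.5]{BCN}. Put
\[
Q=q^m,\qquad \beta=\frac1{Q-1},\qquad a=\frac{a_1}k,\qquad b=\frac1k,\qquad \psi(z)=a(1-z)+b(1-z^2).
\]
Then $\kappa=k_2(\gamma_2-1)^2/k^2$ and $\lambda^*=1/a$.

\emph{In all asymptotic statements, $q,n,m$ are fixed, $t\to\infty$, $3\le d=o(t)$ and $e^2/t\to\lambda\in[0,\infty]$.} The letters $c,C$ denote positive constants, $(t)_s$ is a falling factorial, and $[z^w]$ extracts a coefficient.

\subsection{The bounds in Fourier form}

Fix a nontrivial additive character $\chi$ of $\F_q$, and let $\chi_v(\xi)=\chi(\sum_i\operatorname{tr}(v_i\xi_i^\top))$. The symbols $\E$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the uniform probability measure $\mu$ on $\V$. The \textbf{degree} of $F=\sum_v\widehat F(v)\chi_v$ is the largest $|v|$ with $\widehat F(v)\ne0$. For a signed measure $\nu$ we write $\nu(F)$ for the integral, and $\widehat\nu(v)=\nu(\chi_v)$.

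On one block, let $\phi_j$ be the average of the characters indexed by matrices of rank $j$. It is real, depends only on the rank, and satisfies $\E\phi_i\phi_j=\delta_{ij}/k_j$. The product $\phi_i\phi_j$ is a convex combination of the $\phi_l$ with $l\le i+j$. In particular,
\begin{equation}\label{eq:phi}
\phi_1^2=b+a\phi_1+(1-a-b)\phi_2,\qquad 1-a-b=2\gamma_2k_2/k^2 .
\end{equation}
Define $p_j(\xi)=\frac1t\sum_i\phi_j(\xi_i)$ and $y=p_1$. Multiplication by $tky$ acts on Fourier coefficients as the adjacency matrix $A$ of the sum-rank-metric graph. Its eigenvalues are
\[
tky=Qx-t[n],\qquad\text{where } x(\xi)=\sum_i[n-\rk\xi_i].
\]
Thus $y\in[-\beta,1]$, with $y=1$ only at $\xi=0$. The values of $y$ lie in a progression of step $h=Q/(tk)$. Since $x$ takes all the values $0,\dots,t$, every term of this progression from $-\beta$ to $y^*=(Q-[n])/k\in(0,1)$ occurs.

Call a probability measure $\nu$ on $\V$ \textbf{admissible} if $\widehat\nu(v)=0$ for $0<|v|<d$. Equivalently, $\nu(F)=\E F$ for every $F$ of degree less than $d$. In particular, functions of degree at most $e$ have the same norm in $L^2(\nu)$ as in $L^2(\mu)$. The three bounds are
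\begin{equation}\label{eq:LP}
\boxed{\begin{aligned}
D&=|\V|\max\{\nu\{0\}:\ \nu\text{ admissible},\ \widehat\nu\ge0\},\\
\vartheta&=|\V|\max\{\nu\{0\}:\ \nu\text{ admissible}\},\\
\RT&=|\V|\min\{\E f(y):\ \deg f<d,\ f(1)=1,\ f(y)\ge0\text{ on }\V\}.
\end{aligned}}
\end{equation}
The first two lines follow by averaging the matrix programs of~\cite{Sch} over translations, which gives matrices $\widehat\nu(u-v)/|\V|$. The third is Fiol's LP~\cite{Fiol}. Integrating $f(y)$ and $(\sum_{|v|\le e}\chi_v)^2$ against $\nu$ shows that
\[
D\le\vartheta\le\min\{\RT,\SP\}.
\]

The bound $\SDP$ of~\cite{AKPZ} is the largest trace of an entrywise nonnegative, positive semidefinite matrix $X$ indexed by $\V$ such that $X_{00}=1$, $X_{0u}=X_{uu}$, and $X_{uv}=0$ whenever $\{0,u,v\}$ has minimum distance less than $d$. It needs no separate treatment.

\begin{lemma}\label{lem:SDP}
We have $(1-V_{d-1}/|\V|)D\le\SDP\le D$. Hence $\SDP\sim D$ for $d=o(t)$.
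\end{lemma}
\begin{proof}
The upper bound is~\cite[Proposition 4.2]{AKPZ}. Let $\nu$ attain $D$, and put $\rho=\nu\{0\}$. Set $X_{00}=1$. For $|u|,|v|\ge d$, set $X_{0u}=X_{u0}=\rho$ and $X_{uv}=\rho\widehat\nu(u-v)$, and let all other entries be zero. The Schur complement $\rho(\widehat\nu(u-v)-\rho)$ is positive semidefinite because $\nu-\rho\delta_0\ge0$. The trace is $1+\rho(|\V|-V_{d-1})$.
\end{proof}

\subsection{Two counting estimates}

\begin{lemma}\label{lem:count}
\begin{enumerate}
\item[(a)] Let $f=1+kz+f_2z^2+\dots+f_nz^n$ have fixed positive coefficients, and let $c_w(t)=[z^w]f^t$. If $1\le w=o(t)$, then $c_w(t-1)\sim c_w(t)$ and $c_{w-1}(t)\sim\frac w{tk}c_w(t)$. In particular, $V_{e-1}=o(V_e)$ and $|S_e|\sim V_e$.
\item[(b)] Let $F=f_1z+f_2z^2+\cdots$ range over uniformly bounded analytic functions on a fixed disc, with $|f_1|\ge c$. Uniformly for $w=O(\sqrt t)$,
\[
[z^w]\exp(tF)=\frac{(tf_1)^w}{w!}\left(\exp\Big(\frac{w^2f_2}{tf_1^2}\Big)+o(1)\right).
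\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Each term contributing to $c_w(t)$ uses the constant $1$ from at least $t-w$ factors. By symmetry, $1-w/t\le c_w(t-1)/c_w(t)\le1$. Differentiation gives $wc_w(t)=t\sum_jjf_jc_{w-j}(t-1)$, with $f_1=k$. The term $j=1$ shows that $c_{w-1}(t)=O(w/t)c_w(t)$. The terms $j\ge2$ are therefore of lower order.

(b) For $w\ge1$, substitute $z=wu/(tf_1)$ and write $\exp(t(F-f_1z))=\sum_ib_iu^i$. On $|u|\le2$ this equals $\exp(w^2f_2u^2/(tf_1^2))+o(1)$, so $b_i=O(2^{-i})$. The required coefficient is $\frac{(tf_1)^w}{w!}\sum_ib_i(w)_i/w^i$. If $w\to\infty$, then $(w)_i/w^i\to1$ for each $i$. If $w$ is bounded, then $b_i\to0$ for each $i\ge1$.
\end{proof}

\section{The Ratio-type bound}\label{sec:RT}

We first recall the shape of an optimal polynomial. It is due to Pr\'ekopa~\cite{Pre}; see also~\cite{Fiol}. The idea of comparing this polynomial with a square comes from~\cite{PYY}.

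\begin{lemma}\label{lem:minor}
Let $J\subset(-\infty,1)$ be a finite progression of step $h$ with at least $d$ terms, and let $\sigma$ be a positive measure on $J$. The minimum of $\sigma(f)$, over polynomials with $\deg f<d$, $f(1)=1$ and $f\ge0$ on $J$, is attained at
\[
f(y)=(y-\min J)^\epsilon P(y)P(y-h)
\]
for a real polynomial $P$ of degree $e$. This minimum is the mass at $1$ of a nonnegative measure on $J\cup\{1\}$ with the same moments as $\sigma$ up to order $d-1$.
\end{lemma}
\begin{proof}
A vertex of the feasible polyhedron has $d-1$ distinct zeros in $J$. Every other point of $J$ must have an even number of zeros above it. So the zeros split into adjacent pairs, together with $\min J$ when $d-1$ is odd. The last assertion is LP duality.
\end{proof}

Put $\gamma(v)=\prod_i\gamma_{\rk v_i}$. There are $|v|!\,\gamma(v)$ shortest paths from $0$ to $v$. Let $g_w$ be $\sum_{v\in S_w}\gamma(v)\chi_v$, scaled to norm one, and let
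\[
K=g_e(0)^2=\Big(\sum_{v\in S_e}\gamma(v)\Big)^2\Big/\sum_{v\in S_e}\gamma(v)^2 .
\]
We identify a polynomial $P$ with the function $P(y)$ on $\V$, and write $P_-(y)=P(y-h)$.

\begin{lemma}\label{lem:norm}
If $F$ has degree at most $w<t$, then $\|yF\|\le3\sqrt{(w+1)/t}\,\|F\|$. Moreover, uniformly over real polynomials $P$ of degree at most $e$ with $\|P\|=1$,
\[
\|P_--P\|=o(1),\qquad P(1)=\sqrt K\,\langle P,g_e\rangle+o(\sqrt{V_e}).
\]
\end{lemma}
\begin{proof}
Split $A=A^++A^0+A^-$ into the parts that raise, preserve and lower the weight. A word of weight $j$ has $tk$ neighbours, and at most $jk$ of them have weight at most $j$. By the Schur test, each part has norm at most $k\sqrt{t(w+1)}$ on functions of degree at most $w$. This proves the first claim.

Next, regard $P$ as a polynomial in $x$, and let $x'$ be the contribution of the first $t-1$ blocks to $x$. The expected variance of $P$ with respect to the last block is $\sum_{v_t\ne0}|\widehat P(v)|^2$, which by symmetry is at most $\frac et\|P\|^2$. The last block contributes each of $0$ and $1$ with a fixed positive probability. Hence
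\[
\|P(x'+i)-P(x)\|\le C\sqrt{e/t}\,\|P\|\qquad(i=0,1).
\]
For $\partial P(x)=P(x+1)-P(x)$, this gives $\|\partial P(x')\|=o(1)$. The same inequality, applied to $\partial P$, then gives $\|\partial P\|=o(1)$. So $\partial$ has operator norm $o(1)$ on polynomials of degree at most $e$, and $P_-=(1+\partial)^{-1}P=P+o(1)$.

Finally, the weight-$e$ component of $P$ is a multiple of $g_e$, by the count of shortest paths. By Cauchy--Schwarz, the other components contribute at most $\sqrt{V_{e-1}}$ at $\xi=0$.
\end{proof}

\begin{lemma}\label{lem:L}
We have $K/V_e\to\exp(-\kappa\lambda)$. If $\lambda<\infty$, there is a real polynomial $L$ of degree $e$ with $L(1)=1$, $\|L\|^2\sim1/K$ and all zeros in $|\zeta|<1/2$, such that
\begin{equation}\label{eq:L}
L(\zeta)^2=\zeta^{2e}\big(\exp(\lambda\psi(1/\zeta))+o(1)\big)\quad\text{uniformly for }\tfrac12\le|\zeta|\le1 .
\end{equation}
\end{lemma}
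\begin{proof}
If $\lambda<\infty$, Lemma~\ref{lem:count}(b) gives
\begin{equation}\label{eq:gamma}
\sum_{v\in S_e}\gamma(v)^s\sim\frac{(tk)^e}{e!}\exp\Big(\frac{\lambda k_2\gamma_2^s}{k^2}-\frac\lambda2\Big)\qquad(s=0,1,2),
\end{equation}
and the limit of $K/V_e$ follows. Suppose $\lambda=\infty$, and let $\pi_s$ be the distribution on $S_e$ proportional to $\gamma^s$. By Lemma~\ref{lem:count}(a), the number of blocks of rank two has $i$-th factorial moment asymptotic to $(e^2k_2\gamma_2^s/(tk^2))^i$ for $i=1,2$. Since $\gamma_2>1$, Chebyshev's inequality gives a set with $\pi_0$-measure $1-o(1)$ and $\pi_2$-measure $o(1)$. Hence $K/|S_e|=(\sum_v\sqrt{\pi_0(v)\pi_2(v)})^2\to0$.

Now let $\lambda<\infty$. On one block, expand $\exp(sk\phi_1)=\sum_jB_j(s)k_j\phi_j$. Counting walks gives
\[
B_0=1+\tfrac k2s^2+O(s^3),\qquad B_1=s+\tfrac{a_1}2s^2+O(s^3),\qquad B_j=\gamma_js^j+O(s^{j+1}).
\]
Use $z=B_1/B_0$ as the variable, so that $s=z-\frac{a_1}2z^2+O(z^3)$, and define
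\[
\widetilde L(y)=[z^e]\exp\big(t(kys-\log B_0)\big).
\]
Its Fourier coefficient at $v$ is $[z^e]\prod_i(B_{\rk v_i}/B_0)$. This equals $\gamma(v)$ if $|v|=e$. If $|v|=e-l$, Cauchy's estimate bounds it by $C^{l+r(v)}$, because blocks of rank one contribute exactly $z$. By Lemma~\ref{lem:count}(b),
\[
\sum_{v\in S_{e-l}}C^{2r(v)}=O\big((e/t)^lV_e\big).
\]
So the components of weight less than $e$ have total squared norm $o(V_e)$, and $\widetilde L/\|\widetilde L\|=g_e+o(1)$. By Lemma~\ref{lem:norm}, $L=\widetilde L/\widetilde L(1)$ satisfies $\|L\|^2\sim1/K$. Lemma~\ref{lem:count}(b), with $f_1=k\zeta$ and $f_2=-k(a_1\zeta+1)/2$, gives~\eqref{eq:L}. The argument principle then locates the zeros.
\end{proof}

\begin{theorem}\label{thm:RT}
Let $d=2e+1+\epsilon=o(t)$ and $e^2/t\to\lambda\in[0,\infty]$. Then $\RT/\SP\to Q^{-\epsilon}\exp(\kappa\lambda)$.
\end{theorem}
\begin{proof}
Let $J$ be the set of values of $y$ in $[-\beta,y^*]$. Replacing $\E f$ by $\E f\one_J$ in~\eqref{eq:LP}, and requiring $f\ge0$ only on $J$, can only decrease the minimum. By Lemma~\ref{lem:minor}, for some $P$ of degree $e$ and norm one,
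\[
\frac{\RT}{|\V|}\ge\frac{\E\,(y+\beta)^\epsilon PP_-\one_J}{(1+\beta)^\epsilon P(1)P_-(1)}\ge\frac{\beta^\epsilon-o(1)}{(1+\beta)^\epsilon(K+o(V_e))}.
\]
The second step uses Lemma~\ref{lem:norm} and $1-\one_J\le|y|/y^*$. Since $\beta/(1+\beta)=1/Q$, Lemma~\ref{lem:L} gives the lower bound. For $\lambda<\infty$, the polynomial $f=\big(\frac{y+\beta}{1+\beta}\big)^\epsilon L^2$ gives the matching upper bound.
\end{proof}

\section{Upper bounds beyond sphere packing}\label{sec:upper}

\subsection{Odd minimum distance}

We use an Elias-type argument on the sphere of radius $e+1$. For LP versions of the Elias bound in other schemes, see~\cite{CD}.

\begin{theorem}\label{thm:odd}
Let $d=o(t)$ be odd, and suppose that $\alpha=\lambda/\lambda^*\in(1,\infty]$. Then
\[
\limsup\frac D{\SP}\le\frac1Q\Big(1+\frac1{\alpha+\beta-1}\Big)<1 .
\]
\end{theorem}
\begin{proof}
Let $\nu$ attain $D$. For $v,v'\in S_{e+1}$, let $\ov(v,v')$ be the sum of $2-\rk(v_i-v_i')$ over the blocks in which both words have rank one. Then $|v-v'|\le2e+2-\ov(v,v')$. Consider
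\[
F=\sum_{v,v'\in S_{e+1}}(\ov(v,v')-1)\chi_{v-v'}.
\]
The terms with $|v-v'|\ge d$ have nonpositive coefficients. Therefore
\begin{equation}\label{eq:elias}
\nu(F)\le2(e+1)|S_{e+1}|=(2+o(1))tkV_e .
\end{equation}
Let $T_w=\sum_{v\in S_w}\chi_v$, and let $T_w^{(i)}$ be the same sum restricted to $v_i=0$. Grouping terms by blocks gives
\[
F=\sum_ik\big(2+a_1\phi_1(\xi_i)\big)(T_e^{(i)})^2-T_{e+1}^2,\qquad
(e+1)T_{e+1}=\sum_i\sum_{j\ge1}jk_j\phi_j(\xi_i)T^{(i)}_{e+1-j}.
\]
The functions $T_e^{(i)}-T_e$ and $T_w^{(i)}$ with $w<e$ have degree at most $e$. Their norms in $L^2(\nu)$ are thus $o(\sqrt{V_e})$, while $\nu(T_e^2)=|S_e|$. It follows that
\[
\nu(F)=tk\big(2V_e+a_1\nu(yT_e^2)+o(V_e)\big)-\frac{t^2k^2}{(e+1)^2}\big(\nu(y^2T_e^2)+o(V_e)\big).
\]
Comparison with~\eqref{eq:elias} yields $\nu\big((y-y^2/\alpha)T_e^2\big)\le o(V_e)$.

The probability measure $T_e^2\nu/|S_e|$ has mass $M=\nu\{0\}|S_e|\sim D/\SP$ at $y=1$. On $[-\beta,1]$ we have $y-y^2/\alpha\ge-\beta-\beta^2/\alpha$. Hence
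\[
M(1-1/\alpha)\le(1-M)(\beta+\beta^2/\alpha)+o(1),
\]
which rearranges to the claim.
\end{proof}

\subsection{Even minimum distance}

For even $d$, deleting one row of one block and applying the Sphere-Packing bound gives $(1+o(1))\SP/Q$. Blocks of rank two make it possible to do better. Let $\Theta$ be the larger root of
\[
\Theta^2-(q+1)(Q-1)\Theta+(Q-1)(Q-q)=0.
\]
The left side is negative at $Q-1$ and at $q(Q-1)$. In particular, $(1+\Theta)/Q>q-(q-1)/Q\ge q-1/4$.

From now on, $\Phi_v$ denotes the average of $\chi_{v'}$ over all $v'$ with the same multiset of block ranks as $v$.

\begin{theorem}\label{thm:even}
Let $d$ be even and $0<\lambda<\infty$. Then $\limsup\vartheta/\SP\le1/(1+\Theta)$. Consequently, $\liminf\RT/D>(q-\frac14)\exp(\kappa\lambda)$.
\end{theorem}
\begin{proof}
Let $\nu$ attain $\vartheta$, and pass to a subsequence on which $\nu\{0\}V_e\to M$. Write $\Phi_{w,r}$ for $\Phi_v$ when the nonzero blocks of $v$ are $r$ of rank two and $w-2r$ of rank one. Put $E_r=\sqrt{V_e}\,\Phi_{e,r}$. By~\eqref{eq:gamma}, the number of words involved in $E_r$ is asymptotic to $\pi_rV_e$, where $(\pi_r)_{r\ge0}$ is now the Poisson distribution with mean $\lambda k_2/k^2$. So the $E_r$ are orthogonal in $L^2(\nu)$, and for fixed $r,s$,
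\begin{equation}\label{eq:Er}
\nu(E_r^2)\to1/\pi_r,\qquad \nu(yE_rE_s)\to0,\qquad \nu\big((y^2E_{r+1}-p_2E_r)^2\big)\to0.
\end{equation}
The second limit follows from $2e+1<d$ and Lemma~\ref{lem:norm}. For the third, single out in $\Phi_{e+2,r+1}$ either one block of rank two or two blocks of rank one:
\[
\frac1t\sum_i\phi_2(\xi_i)\Phi^{(i)}_{e,r}=\frac1{(t)_2}\sum_{i\ne j}\phi_1(\xi_i)\phi_1(\xi_j)\Phi^{(i,j)}_{e,r+1}.
\]
The superscripts restrict the averages to words that vanish on the indicated blocks. This discards a fraction $O(e/t)$ of the words, so dropping the superscripts costs $o(V_e^{-1/2})$ in $L^2(\nu)$.

Push $E_rE_s\nu$ forward to $[-1,1]^2$ by $(y,p_2)$. On a further subsequence these measures converge weakly to limits $\sigma_{rs}$, for all $r,s$. Let $\sigma$ be the restriction of $\sigma_{00}$ to $y\ne0$, and put $X=p_2/y^2$. By~\eqref{eq:Er}, we have $\sigma_{rs}=X^{r+s}\sigma$ on $y\neq0$, and
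\[
\int X^{2r}\,d\sigma\le1/\pi_r,\qquad\int yX^r\,d\sigma=0\qquad(r\ge0).
\]
The first relation gives $\int\exp(cX^2)\,d\sigma<\infty$. The image of $y\sigma$ under $X$ therefore has an entire Fourier transform, which vanishes by the second relation. In particular, $\int_{X=1}y\,d\sigma=0$.

The sum of the characters indexed by a subgroup is nonnegative. Averaging over the subgroups of matrices whose column space lies in a given two-dimensional space, we get
\[
1+(q+1)(Q-1)y+(Q-1)(Q-q)p_2\ge0.
\]
When $p_2=y^2$, this inequality and $y\ge-\beta$ force $y\ge-1/\Theta$. The mass of $\sigma$ at $(1,1)$ is at least $M$, so $\sigma\{X=1\}\ge M(1+\Theta)$.

Finally, let $s_N=\sum_{r\le N}\pi_r$. The nonnegative measure $\sum_{r,s\le N}\pi_r\pi_s\sigma_{rs}$ has total mass $s_N$, and equals $s_N^2\sigma$ on $\{X=1\}$. Letting $N\to\infty$ gives $\sigma\{X=1\}\le1$. This proves the bound on $\vartheta$, and Theorem~\ref{thm:RT} gives the consequence.
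\end{proof}

\section{Meeting the Sphere-Packing bound}\label{sec:lower}

In this section $d=2e+1$ and $\lambda<\infty$. We construct an admissible measure with mass nearly $1/V_e$ at the origin. The method is to solve a one-variable problem on each of a family of curves through the point $p(0)=(1,\dots,1)$, and then to superpose the solutions.

A quantity is \textbf{negligible} if it is $O(t^{-C\sqrt t})$ for every $C$. It remains so after multiplication by $V_{2e}$. Put
\[
R=\sqrt{(16e+t^{1/3})/t}=O(t^{-1/4}),\qquad Z=y\sqrt{tk/e},
\]
and let $J$ now be the set of values of $y$ in $[-R,R]$.

\subsection{Three auxiliary results}

The \textbf{type} of $\xi$ is $p=(p_1,\dots,p_n)$, and we write $|p|=\max_j|p_j|$. A word of type $p$ has $t\mu_i(1+H_i)$ blocks of rank $i$, where $\mu_i=k_iq^{-nm}$, $H_i=\sum_{j\ge1}k_jp_j\phi_j(i)$, and $\phi_j(i)$ is the value at rank $i$. For fixed $y$, use the coordinates
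\[
U_2=\sqrt{tk_2}\,(p_2-\gamma_2y^2),\qquad U_j=\sqrt{tk_j}\,p_j\quad(3\le j\le n).
\]
The block counts are integers exactly on a coset of $t^{-1/2}\Lambda$, for a fixed full-rank lattice $\Lambda\subset\R^{n-1}$. Let $\Delta$ be the covolume of $t^{-1/2}\Lambda$. For large $t$, all points of the coset with $|p|\le t^{-1/8}$ are types. Let $N_s$ denote the centred normal density of variance $s$.

\begin{lemma}\label{lem:local}
Uniformly over types with $y\in J$ and $|p|\le t^{-1/8}$, the conditional probability of $p$ given $y$ is
\[
\mu(p\mid y)=\Delta\exp\big(o(1)(1+|U|^2)\big)\prod_{j\ge2}N_1(U_j).
\]
\end{lemma}
\begin{proof}
By Stirling's formula, $p$ has probability $(C+o(1))t^{-n/2}\exp(-tI(p))$, where $I(p)=\sum_i\mu_i(1+H_i)\log(1+H_i)$. Write $p=(y,p')$. By~\eqref{eq:phi}, $\E\phi_1^2\phi_2=2\gamma_2/k^2$ and $\E\phi_1^2\phi_j=0$ for $j\ge3$. Taylor expansion therefore gives
\[
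I(y,p')-I(y,0)=\frac12\sum_{j\ge2}k_jp_j^2-\gamma_2k_2y^2p_2+O\big(|y|^3|p'|+|p|\,|p'|^2\big).
\]
Since $\sqrt t\,|p'|=O(1+|U|)$, we see that $tI(p)$ is a function of $y$ plus $\frac12\sum U_j^2+o(1)(1+|U|^2)$. The event $|p|>t^{-1/8}$ has probability at most $\exp(-ct^{3/4})$ by Hoeffding's inequality, whereas each $y\in J$ has probability at least $\exp(-C\sqrt t)$. We may thus ignore that event when normalizing, and a Riemann sum gives the constant.
\end{proof}

\begin{lemma}\label{lem:Phi}
Let the nonzero blocks of $v$ have ranks $j_1,\dots,j_s$, and put $w_0=9n(n+4)e$.
\begin{enumerate}
\item[(a)] If $|v|\le w_0$, then $\Phi_v$ is a polynomial in $p$ of weighted degree at most $|v|$, where $p_j$ has weight $j$. The absolute values of its coefficients have bounded sum.
\item[(b)] If also $p_j=\zeta^j+o(1)$ for all $j$, with $\zeta$ complex and $\frac12\le|\zeta|\le1$, then $\Phi_v(p)/\prod_lp_{j_l}$ is bounded. It equals $\exp\big(\frac{|v|^2}{2t}\psi(1/\zeta)\big)+o(1)$ when $r(v)=o(\sqrt t)$.
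\item[(c)] If $|v|>w_0$, then $\Phi_v=o(1/V_e)$ uniformly on types with $|p|\le t^{-1/8}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\Phi_v$ is the average of $\prod_l\phi_{j_l}(\xi_{i_l})$ over distinct $i_1,\dots,i_s$. M\"obius inversion over the partitions $\mathcal P$ of $\{1,\dots,s\}$ gives
\begin{equation}\label{eq:part}
\Phi_v=\frac{t^s}{(t)_s}\sum_{\mathcal P}\prod_{B\in\mathcal P}(|B|-1)!\Big(\frac{-1}t\Big)^{|B|-1}\ell_B,\qquad \ell_B=\frac1t\sum_i\prod_{l\in B}\phi_{j_l}(\xi_i).
\end{equation}
Each $\ell_B$ is a convex combination of $1$ and the $p_j$ with $j\le\sum_{l\in B}j_l$. For $s=O(\sqrt t)$ we have $t^s/(t)_s=\exp(s^2/(2t))+o(1)$ and
\[
\sum_{\mathcal P}\prod_{B\in\mathcal P}(|B|-1)!\,(C/t)^{|B|-1}=\prod_{i<s}(1+Ci/t)=O(1).
\]
This proves (a) and the boundedness in (b).

Divide~\eqref{eq:part} by $\prod_lp_{j_l}$. Partitions with a part of size at least three contribute $O(s^3/t^2)$. Those with a pair containing an index of rank at least two contribute $O(r(v)s/t)$. The remaining partitions are matchings on the indices of rank one. With $\ell=b+ap_1+(1-a-b)p_2$, their sum is
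\[
\sum_i\frac{(s-r(v))_{2i}}{2^ii!}\Big(\frac{-\ell}{tp_1^2}\Big)^i=\exp\Big(\frac{-s^2\ell}{2tp_1^2}\Big)+o(1).
\]
Since $1-\ell/p_1^2=\psi(1/\zeta)+o(1)$ and $s=|v|+o(\sqrt t)$, part (b) follows.

For (c), let $v$ have $r_j$ blocks of rank $j$, and put $\bar s=s/t$. The coefficient of $\prod_jz_j^{r_j}$ in $\prod_i\sum_{j=0}^nz_j\phi_j(\xi_i)$ is $\binom t{r_0,\dots,r_n}\Phi_v$. The multinomial coefficient is at least $(t+1)^{-n}\prod_j(t/r_j)^{r_j}$. Apply Cauchy's estimate with $|z_0|=r_0/t$ and $|z_j|=Xr_j/t$ for $j\ge1$. Then apply the AM--GM inequality to the squared moduli of the $t$ factors. The block average of $\phi_i\phi_j$ is within $|p|$ of $\delta_{ij}/k_j$, and $k_j\ge2$ for $j\ge1$, so
\[
|\Phi_v|\le(t+1)^nX^{-s}\Big((1-\bar s)^2+2|p|X\bar s+(\tfrac12+|p|)X^2\bar s^2\Big)^{t/2}.
\]
If $s\ge t^{2/3}$, take $X=1$ to get the negligible bound $(t+1)^n\exp(-s/6)$. Otherwise take $X=t^{1/8}$ to get $t^{n+1-s/9}$. This is at most $t^{-2e-1}$, because $s>9(n+4)e$. Finally, $V_e\le(1+tk)^e\le t^{2e}$.
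\end{proof}

The third result adapts the geometric-mean inequality from Szeg\H{o}'s theory~\cite{Sze}. For a positive continuous function $\omega$ on $\R$, put
\[
\mathcal G(\omega)=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log\omega(2\cos\theta)\,d\theta\Big).
\]

\begin{lemma}\label{lem:szego}
Fix such an $\omega$, constant if $\lambda=0$. Uniformly over polynomials $f$ with $\deg f\le2e$, $f(1)=1$ and $f\ge0$ on $J$,
\[
\E f\omega(Z)\one_J\ge(\mathcal G(\omega)-o(1))/K .
\]
\end{lemma}
\begin{proof}
Let $F$ have degree $e+O(1)$. For each fixed $i$ and large $t$, Lemma~\ref{lem:norm} gives $\|y^iF\|\le(3R/4)^i\|F\|$. Hence
\begin{equation}\label{eq:conc}
\|F(1-\one_J)\|=o(\|F\|).
\end{equation}
By Lemma~\ref{lem:minor}, we may take $f$ proportional to $PP_-$ with $\|P\|=1$. On $J$, the function $\omega(Z)$ is bounded above and below. So $\E P^2\omega(Z)\one_J\ge c$, and by Lemma~\ref{lem:norm} it suffices to prove that
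\begin{equation}\label{eq:sz}
\E P^2\omega(Z)\one_J\ge\mathcal G(\omega)\langle P,g_e\rangle^2-o(1).
\end{equation}
For constant $\omega$ this follows from~\eqref{eq:conc}. Assume then that $\lambda>0$.

We claim that $Zg_w=g_{w-1}+g_{w+1}+o(1)$ in norm for $w=e+O(1)$. Multiplication by $Z$ is $A/\sqrt{etk}$. Counting shortest paths shows that $A^+g_w$ is a multiple of $g_{w+1}$, and by Lemma~\ref{lem:count}(a) the factor is asymptotic to $\sqrt{etk}$. By adjointness, also $\langle A^-g_w,g_{w-1}\rangle\sim\sqrt{etk}$. A word $v\in S_w$ has at most $w+kr(v)$ neighbours in $S_{w-1}$. Under the weights $\widehat g_w(v)^2$, the mean of $r(v)$ is bounded, again by Lemma~\ref{lem:count}(a). Cauchy--Schwarz therefore gives $\|A^-g_w\|^2\le(1+o(1))etk$. Together with $\|A^0g_w\|\le kw$, this proves the claim.

Since $Z$ is bounded on $J$, uniform approximation lets us assume that $\omega=W^2$ for a fixed real polynomial $W$. Pass to a subsequence on which $\langle P,g_{e-j}\rangle\to b_j$ for every integer $j$. Then $b_j=0$ for $j<0$, so $B(\theta)=\sum_jb_j\exp(\ii j\theta)$ lies in the Hardy space $H^2$. The operator $Z$ is bounded on functions of degree $e+O(1)$. By the claim, $\langle W(Z)P,g_{e-j}\rangle$ thus tends to the $j$-th Fourier coefficient of $W(2\cos\theta)B(\theta)$. The inequalities of Bessel and Jensen give
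\[
\liminf\|W(Z)P\|^2\ge\int_0^{2\pi}\omega(2\cos\theta)|B|^2\frac{d\theta}{2\pi}\ge\mathcal G(\omega)\exp\int_0^{2\pi}\log|B|^2\frac{d\theta}{2\pi}\ge\mathcal G(\omega)b_0^2 .
\]
Together with~\eqref{eq:conc}, this proves~\eqref{eq:sz}.
\end{proof}

\subsection{The construction}

We will use hypercontractivity in the following form~\cite[Theorem 10.21]{OD}. If a real function $F$ on $\V$ is a sum of functions that each depend on at most $w$ blocks, then $\|F\|_s\le(Cs)^{w/2}\|F\|$ for $s>2$, where $C$ depends only on $q^{nm}$.

\begin{theorem}\label{thm:main}
Let $d$ be odd and $\lambda<\infty$. Then $\vartheta\sim\SP$. If $\lambda<\lambda^*$, then also $\SDP\sim D\sim\SP$.
\end{theorem}
\begin{proof}
Only the lower bounds remain to be proved. Fix $0<\eta<1/4$; constants below may depend on $\eta$. Put $\delta=\sqrt{\kappa\lambda}$.

\medskip\noindent\emph{Step 1: measures in one variable.}
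For $|u|\le1/\eta$, let $\omega_u(Z)=N_{1-2\eta}(u-\delta Z^2)$. Let $\sigma_u$ be the distribution of $y$ under $\mu$, restricted to $J$ and multiplied by $\omega_u(Z)$. Let $\nu_u$ be the measure on $J\cup\{1\}$ that Lemma~\ref{lem:minor} associates with $\sigma_u$. We take the first optimal basic solution in a fixed order, so that it is measurable in $u$.

The signed measure $\tau_u=\nu_u-\sigma_u$ annihilates polynomials of degree at most $2e$, and has bounded total variation. Also,
\begin{equation}\label{eq:tauL}
|\tau_u|(L^2)\le2\sigma_u(L^2)=O(1/V_e).
\end{equation}
By Lemma~\ref{lem:szego}, $\liminf K\tau_u\{1\}\ge\mathcal G(\omega_u)$. The mean of $(u-4\delta\cos^2\theta)^2$ is $(u-2\delta)^2+2\delta^2$, so
\[
\mathcal G(\omega_u)=N_{1-2\eta}(u-2\delta)\exp\big(-\kappa\lambda/(1-2\eta)\big).
\]
Define $\rho=(1-\eta)^{n+1}\int\tau_u\{1\}\,du$, where integrals in $u$ are over $|u|\le1/\eta$. Then $\rho=O(1/V_e)$ by~\eqref{eq:tauL}. Fatou's lemma and Lemma~\ref{lem:L} give
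\begin{equation}\label{eq:rho}
\liminf\rho V_e\ge(1-\eta)^{n+1}\exp\Big(\kappa\lambda-\frac{\kappa\lambda}{1-2\eta}\Big)\int N_{1-2\eta}(u-2\delta)\,du .
\end{equation}
The right side is positive and tends to $1$ as $\eta\to0$.

\medskip\noindent\emph{Step 2: lifting to $\V$.}
Let $W_2,\dots,W_n$ be independent normal variables. Give $W_2$ mean $u$ and variance $\eta$, and give the others mean $0$ and variance $1-\eta$. Consider the random curve
\begin{equation}\label{eq:curve}
p_1=y,\qquad p_j=y^j+(1-y)\frac{W_j}{\sqrt{tk_j}}\quad(2\le j\le n).
\end{equation}
For $y\in J$, its coordinates $U_j$ are independent and normal. The variance of $U_j$ is $1+o(1)$ times that of $W_j$. The mean is $u-\delta Z^2+o(1)$ for $j=2$, and $o(1)$ for $j\ge3$.

Define a measure $\Pi_{y,u}$ on $\V$ as follows. To each type $p$ with $p_1=y$ and $|p|\le t^{-1/8}$, assign $\Delta$ times this normal density at $U(p)$, and spread that mass uniformly over the words of type $p$. Let $\Pi_{1,u}$ be the unit mass at $0$, and set
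\[
\tau=(1-\eta)^{n+1}\int\sum_{y\in J\cup\{1\}}\tau_u\{y\}\,\Pi_{y,u}\,du .
\]
Then $\tau\{0\}=\rho$. Since $N_{1-2\eta}*N_\eta=N_{1-\eta}$, Lemma~\ref{lem:local} gives, for large $t$,
\[
\int\omega_u(Z)\Pi_{y,u}(p)\,du\le\Delta\exp\big(o(1)(1+|U|^2)\big)\prod_{j\ge2}N_{1-\eta}(U_j)\le(1-\eta)^{-n}\mu(p\mid y).
\]
As $\tau_u\ge-\sigma_u$, we conclude that
\begin{equation}\label{eq:dom}
\tau\ge-(1-\eta)\mu .
\end{equation}

\medskip\noindent\emph{Step 3: the Fourier coefficients of $\tau$.}
By symmetry, $\widehat\tau(v)=\tau(\Phi_v)$. If $|v|>w_0$, Lemma~\ref{lem:Phi}(c) gives $\widehat\tau(v)=(1+o(1))\rho$.

Let $|v|\le w_0$, and let $f_{v,u}(y)$ be the expectation of $\Phi_v$ along the curve~\eqref{eq:curve}. By Lemma~\ref{lem:Phi}(a), it is a polynomial of degree at most $|v|$, and $f_{v,u}(1)=1$. We claim that $\Pi_{y,u}(\Phi_v)-f_{v,u}(y)$ is negligible for $y\in J$.

Indeed, $|\Phi_v(p)|\le C\max(1,|p|)^{w_0}$ for all complex $p$. Extending the sum from $|p|\le t^{-1/8}$ to the whole lattice coset therefore costs $O(\exp(-ct^{3/4}))$. Now apply Poisson summation. The zero frequency gives $f_{v,u}(y)$. For $0\ne z\in\Lambda^*$, shifting the Gaussian integral moves $p$ by an imaginary vector of size $O(|z|)$. This bounds the term of frequency $\sqrt t\,z$ by $(C|z|)^{w_0}\exp(-ct|z|^2)$. The claim follows.

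In particular, $\widehat\tau(v)$ is negligible for $|v|<d$, including $v=0$.

Now let $|v|=d+j\le w_0$ with $j\ge0$, and evaluate~\eqref{eq:curve} at a complex point $y=\zeta$ with $\frac12\le|\zeta|\le1$. The event $|W|>t^{3/8}$ contributes negligibly. Outside it, Lemma~\ref{lem:Phi}(b) applies, and
\[
\prod_lp_{j_l}=\zeta^{|v|}\exp\big(O(r(v)(1+|W|)/\sqrt t)\big).
\]
Taking expectations and using~\eqref{eq:L}, we find that $f_{v,u}(\zeta)/L(\zeta)^2=O(|\zeta|^j)$ uniformly. If $j$ is fixed and $r(v)=o(\sqrt t)$, this quotient tends to $\zeta^{j+1}\exp(\lambda\psi(1/\zeta))$.

Let $S$ be the polynomial quotient of $f_{v,u}$ by $L^2$. Since $\tau_u$ annihilates degrees up to $2e$,
\[
\tau_u(f_{v,u})=\tau_u\big(L^2(S-S(0))\big).
\]
The zeros of $L$ lie in $|\zeta|<\frac12$, so inside the unit circle $S$ is the Cauchy integral of $f_{v,u}/L^2$ over that circle. Thus $S(y)-S(0)=O(R)$ on $J$. By~\eqref{eq:tauL}, the points of $J$ contribute $o(1/V_e)$. The point $1$ contributes $\tau_u\{1\}$ times
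\[
S(1)-S(0)=1+\frac1{2\pi\ii}\oint_{|\zeta|=1/2}\frac{f_{v,u}(\zeta)}{L(\zeta)^2}\,\frac{d\zeta}{\zeta(\zeta-1)}.
\]
Integrating over $u$, we obtain, for $|v|=d+j$,
\begin{equation}\label{eq:coef}
\frac{\widehat\tau(v)}\rho=
\begin{cases}
1+O(2^{-j})+o(1)&\text{uniformly in $v$ and $j$},\\
G_j+o(1)&\text{if $j$ is fixed and $r(v)=o(\sqrt t)$}.
\end{cases}
\end{equation}
Evaluating the residue, and using $\psi(1)=0$, identifies the limits as
\[
\sum_{j\ge0}G_jz^j=\frac{\exp(\lambda\psi(z))}{1-z}
=\exp\Big(\lambda(a+b)+(1-\lambda a)z+(\tfrac12-\lambda b)z^2+\sum_{i\ge3}\frac{z^i}i\Big).
\]
If $\lambda<\lambda^*$, then $\lambda a<1$ and $\lambda b<1/a_1\le\frac14$. In that case every $G_j$ is positive.

\medskip\noindent\emph{Step 4: two corrections.}
By~\eqref{eq:coef}, there is a constant $j_0$ such that $\widehat\tau(v)\ge\rho/2$ whenever $|v|>d+j_0$ and $t$ is large. The words not yet under control form the set
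\[
\mathcal E=\big\{v:\ d\le|v|\le d+j_0,\ r(v)>\sqrt{t/\log t}\,\big\}.
\]
Choose a constant $C_0$ with $\widehat\tau(v)+C_0\rho\ge\rho$ on $\mathcal E$, and let $F=C_0\rho\sum_{v\in\mathcal E}\chi_v$. This function is real. With $z=e/t$,
\[
\sum_{v\in S_w}t^{r(v)/2}\le z^{-w}(1+kz+C\sqrt t\,z^2)^t\le(t/e)^w\exp(O(\sqrt t)).
\]
Since $V_e\ge(t/e)^e$, it follows that $\|F\|^2=C_0^2\rho^2|\mathcal E|\le\exp(-c\sqrt{t\log t})$. Hypercontractivity with $s=\log t$ loses only a factor $\exp(O(\sqrt t\log\log t))$. So the truncation $F^\flat=F\one_{|F|\le\eta/2}$ satisfies
\[
\E|F-F^\flat|\le(2/\eta)^{s-1}\|F\|_s^s\le\exp\big(-c\sqrt t\,(\log t)^{3/2}\big),
\]
which is negligible. Put $\tau'=\tau+F^\flat\mu$. Then $\widehat{\tau'}(v)$ is negligible for $|v|<d$. If $\lambda<\lambda^*$, then $\widehat{\tau'}(v)\ge c\rho$ for all $|v|\ge d$.

We remove the remaining errors directly, in the spirit of~\cite{AGM}:
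\[
\nu=\mu+\tau'-\Big(\sum_{|v|<d}\widehat{\tau'}(v)\,\overline{\chi_v}\Big)\mu .
\]
The function in parentheses is real, and for large $t$ its absolute value is at most $\eta/2$. By~\eqref{eq:dom}, $\nu$ is nonnegative. It is therefore an admissible probability measure, with $\nu\{0\}\ge\rho$. If $\lambda<\lambda^*$, it also satisfies $\widehat\nu\ge0$. Letting $\eta\to0$ in~\eqref{eq:rho} and applying Lemma~\ref{lem:SDP} completes the proof.
\end{proof}

\begin{corollary}
Fix $q$ and $m\ge n\ge2$, and let $d$ be odd with $3\le d=o(t)$. Then $\RT/D\to1$ if and only if $d=o(\sqrt t)$. If $d^2/(4t)\to\lambda<\lambda^*$, then $\RT/D\to\exp(\kappa\lambda)$.
\end{corollary}
\begin{proof}
The second statement combines Theorems~\ref{thm:RT} and~\ref{thm:main}. If $d\ne o(\sqrt t)$, pass to a subsequence with $\lambda\in(0,\infty]$. On it, $\RT/D\ge\RT/\SP\to\exp(\kappa\lambda)>1$.
\end{proof}

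\section{Few blocks: exact equivalence}\label{sec:few}

For $t\le q-1$ and $d\le nt$, linearized Reed--Solomon codes attain the Singleton bound $|\V|Q^{1-d}$~\cite{MP}.\footnote{Theorem 5.2 and Corollary 5.3 of~\cite{AKPZ} state strict inequality and non-existence for $2\times2$ blocks, $d=3$ and $t\ge q-1$. The range should be $t\ge q$, since the factor $tq+t-1-\epsilon$ in the proof there vanishes at $t=q-1$.} In this range the comparison is exact.

\begin{proposition}\label{prop:few}
Let $m\ge n\ge2$, $2\le t\le q-1$ and $1\le d\le nt$. Then $D=\RT$ if and only if $d\le3$.
\end{proposition}
\begin{proof}
Let $W_1,\dots,W_t\le\F_q^n$ have total dimension $w<d$. The words whose $i$-th block has column space in $W_i$ for all $i$ form a group of order $Q^w$, with weights at most $w$. Sum the corresponding characters. Under any admissible $\nu$, the probability that $W_i$ lies in the left kernel of $\xi_i$ for all $i$ is then $Q^{-w}$. Taking $w=d-1$ gives $D\le|\V|Q^{1-d}$, and the codes above give equality.

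The variable $x$ counts the one-dimensional subspaces of the left kernels. For $d=1,2,3$, suitable multiples of $1$, $x$ and $x(x-1)$ therefore give $\RT\le|\V|Q^{1-d}$.

Let $d\ge4$, and let $\nu$ attain $D$. If $w\le d-2$, the union bound shows that the left kernels are exactly the $W_i$ with probability at least $Q^{-w}(1-t[n]/Q)>0$. So $x$ takes every value $\sum_i[w_i]$ with $0\le w_i\le n$ and $\sum_iw_i\le d-2$ on the support of $\nu$, away from $0$. Increase the $w_i$ one unit at a time, starting with two units in $w_1$. This gives $d-1$ increasing values $0,1,q+1,\dots$, and $w_1=w_2=1$ gives the further value $2$. If $D=\RT$, an optimal $f$ in~\eqref{eq:LP} vanishes at all these $d$ values. This is impossible, since $\deg f<d$ and $f\ne0$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

The loss in the Ratio-type bound has a simple source. A polynomial of degree $e$ in the adjacency matrix weights each word of $S_e$ by its number of shortest paths. That number is constant on spheres in the Hamming and rank metrics. In a sum-rank-metric space, each block of rank two multiplies it by $q(q+1)/2$, and such blocks become common when $e$ reaches order $\sqrt t$.

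Several cases are not settled here. For odd $d$, we have not determined the limit of $D/\SP$ when $\lambda\ge\lambda^*$. For even $d$, we have only an upper bound on $D$. It would be interesting to know whether the constant in Theorem~\ref{thm:even} is sharp, and how large $d$ must be for this gain to appear. Blocks of unequal sizes and distances proportional to $t$ are also outside our asymptotic results.

\end{document}
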